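# How Weak Can Many Instruments Be? The Minimax Exponent of the Minimum-Norm Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear functional of the minimum-norm solution to a nonparametric instrumental variable problem with $K$ instrument levels, $m\lesssim K$ treatment levels and $N$ observations. This target is always identified. We ask how its estimability depends on the smallest nonzero singular value $\sigma_{\min}$ of the conditional mean operator. Over a class of weak first stages of rank $o(m)$ with $N\sigma_{\min}^2\ge t\sqrt{Km}$, we show that the minimax error is
$$m^{-\kappa(t)+o(1)},\qquad \kappa(t)=\frac2\pi\arctan\sqrt{\min(t,1)}.$$
For $t>1$ the error has exact order $m^{-1/2}$. The value $t=1$ is the classical threshold below which principal components no longer detect a direction. The functional remains estimable at a polynomial rate below this threshold, but a constant factor in the sample size then changes the exponent. The upper bound uses a jackknife of logarithmically growing order and does not require point identification. The lower bound holds even under point identification.

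***Keywords:*** nonparametric instrumental variables; many weak instruments; minimum-norm solution; higher-order jackknife; minimax rates; harmonic measure

## 1 Introduction

An archive of randomized experiments can serve as an instrument for the effect of a short-term outcome on a long-term one (Peysakhovich and Eckles, 2018; Bibaut et al., 2024). Such an instrument has many levels, and each level moves the treatment only slightly. Together, the levels may move it in too few directions to identify the structural function.

For this setting, van der Laan, Kallus and Bibaut (2025), henceforth LKB, study the *approximating functional*: the functional of interest evaluated at the minimum-norm solution of the moment restrictions. They derive its influence function and construct debiased jackknife estimators, which are asymptotically normal when the nuisance functions are estimated fast enough. Their Section 6.3 notes that the influence-function variance can grow as $\sigma_{\min}$ shrinks.

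A small singular value also has a second effect. The approximating functional retains every direction that the instruments move and discards all others. Estimating it therefore seems to require knowing which directions are moved, and weak directions cannot be separated from sampling noise. This leads to our question: *how accurately can the minimum-norm functional be estimated when the directions that define it are too weak to be seen?*

### 1.1 Contributions of this work

**The minimax exponent.** We determine the exponent at every fixed value of the strength $t$. When $m\asymp K$, the influence-function variance suggests an error of order $K^{-1/2}$ for all $t>0$. That rate is attainable for $t>1$ and unattainable for $t<1$.

**A jackknife of growing order.** The estimator applies a polynomial to the first stage and evaluates each factor on a different fold. It estimates neither the structural function nor the moved directions. We bound its variance by the size of the polynomial on a complex disc and near the spectrum, with no factor that grows with the order.

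**A matching lower bound.** We construct two priors with opposite values of a point-identified effect. Repeated Gaussian integration by parts reduces the distance between their mixtures to the moments of one signed measure. The upper and lower bounds then become dual extremal problems on a slit disc, whose harmonic measure is $2\kappa(t)$.

Section 2 sets up the problem and Section 3 states the main result. Sections 4 and 5 present the estimator and the lower bound. All proofs are in the appendices.

## 2 Problem set-up

### 2.1 Data structure and target parameter

We observe $n$ i.i.d. pairs $(X_{ki},Y_{ki})$ in each of $K$ independent cells, so $N=nK$. The treatment takes values in $[m]$. In cell $k$, it has mass function $p_k$ and the outcome has mean $\mu_k$. We write $\bar p$ and $\bar\mu$ for their averages over cells. Within a cell, $X$ and $Y$ may be arbitrarily dependent.

Let $(\mathcal T_Kh)(k)=\sum_xp_k(x)h(x)$, viewed as an operator from $L^2(\bar p)$ to $L^2$ of the uniform law on $[K]$. The structural function satisfies $\mathcal T_Kh^\star=\mu$, and $h_K$ denotes the solution of least norm. Given a known distribution $p^\star$ on $[m]$, set
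$$\psi(h)=\sum_xp^\star(x)h(x),\qquad \Psi(P)=\psi(h_K).$$
The effect is *point identified* if $\psi$ is constant on the solution set. In that case $\Psi(P)=\psi(h^\star)$. In the surrogate application, $X$ is a category of short-term behavior and $p^\star$ is its distribution in a new experiment.

### 2.2 Notation and instrument strength

Put $\lambda_*=\sqrt{Km}/N$ and define
$$S_{kx}=\frac{p_k(x)-\bar p(x)}{\sqrt{K\lambda_*\bar p(x)}},\qquad y_k=\frac{\mu_k-\bar\mu}{\sqrt{K\lambda_*}},\qquad a_x=\frac{p^\star(x)}{\sqrt{\bar p(x)}}.$$
The equation $\mathcal T_Kh=\mu$ is equivalent to $\sum_x\bar p(x)h(x)=\bar\mu$ together with $S(\sqrt{\bar p}\,h)=y$. Since $S\sqrt{\bar p}=0$,
$$\Psi(P)=\bar\mu+a^\top S^+y,\qquad \|h_K\|^2=\bar\mu^2+\|S^+y\|^2,\tag{1}$$
where $S^+$ is the pseudoinverse. On mean-zero functions, the squared singular values of $\mathcal T_K$ are $\lambda_*$ times those of $S$. Hence the smallest nonzero eigenvalue of $S^\top S$ is $N\sigma_{\min}^2/\sqrt{Km}$.

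Fix $B>1$ and let $K\to\infty$. We impose two conditions on the design.

**A1)** *(Growth)* $m\le BK$ and $K\le m^B$. A sequence $\epsilon_K\to0$ satisfies $\epsilon_K^2\min(n,m)/\log^2K\to\infty$.

**A2)** *(Nontrivial target)* $\max_xmp^\star(x)\le B$ and $m^{-1}\sum_x\{mp^\star(x)-1\}^2\ge1/B$.

A suitable $\epsilon_K$ exists whenever $n\gg\log^2K$. Let $\mathcal P_K(t,\Lambda)$ consist of the laws satisfying the following conditions.

**C1)** *(Moment restrictions)* $E[Y_{k1}^2]\le B^2$ for all $k$, the equation $\mathcal T_Kh=\mu$ is solvable, and $\|h_K\|\le B$.

**C2)** *(Weak instruments)* $1/B\le m\bar p(x)\le B$ and $|p_k(x)/\bar p(x)-1|\le\epsilon_K$ for all $k,x$.

**C3)** *(Underidentification)* $\operatorname{rank}S\le\epsilon_Km$.

**C4)** *(Strength)* The nonzero eigenvalues of $S^\top S$ lie in $[t,\Lambda]$.

The rank and the singular vectors are unknown. Condition C2 gives $\operatorname{tr}S^\top S\le\epsilon_K^2/\lambda_*$. Thus C3 follows from C2 and C4 for large $K$ whenever $N=O(m\sqrt{Km})$, which for $m\asymp K$ means $n=O(K)$.

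### 2.3 Connections to prior work

The jackknife IV estimator is due to Angrist et al. (1999). With one endogenous regressor, consistency is governed by the concentration parameter divided by $\sqrt K$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Bibaut et al. (2024) and LKB extend the jackknife to nonparametric models and prove upper bounds. Schur et al. (2026) treat many small experiments with a fixed treatment dimension. These results do not give minimax rates when the moved subspace is unknown and lies in a growing treatment space.

Under Gaussian noise of the same variance as ours, $t=1$ is the point at which a singular value separates from the noise spectrum (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). Koltchinskii and Xia (2016) study forms of spectral projectors when the spectral gap exceeds the noise norm. Zhu (2019) shows that a missing entry of a factor model cannot be estimated consistently when the factor is at the noise level. Our functional behaves differently and retains a polynomial rate at every fixed $t>0$.

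The closest method is that of Kong and Valiant (2018), who combine unbiased estimates of spectral moments with polynomial approximation to estimate explained variance. Higher-order influence functions (Robins et al., 2008) use related statistics. Kong and Valiant's error bound at order $j$ carries a factor $j^{O(j)}$. Locating our threshold and exponent requires removing even factors of the form $C^j$.

Several of our tools have precedents. Moment-matching priors go back to Lepski et al. (1999). Polyanskiy et al. (2017) obtain minimax exponents for population recovery from duality and complex analysis. Complex Gaussian noise is a familiar device in unbiased estimation (Stefanski, 1989).

## 3 Minimax rate for the approximating functional

Define the minimax error, allowing randomized estimators, by
$$\mathcal R_K(t,\Lambda)=\inf_{\widehat\psi}\ \sup_{P\in\mathcal P_K(t,\Lambda)}\big[E_P\{\widehat\psi-\Psi(P)\}^2\big]^{1/2}.$$
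Throughout, $t>0$ and $\Lambda>\max(1,t)$ are fixed. We allow $\Lambda=\infty$ when $K\le Bm$, so in that case only the smallest nonzero singular value is restricted by C4.

**Theorem 1 (Minimax exponent).** *Under A1 and A2,*
$$\lim_{K\to\infty}\frac{-\log\mathcal R_K(t,\Lambda)}{\log m}=\kappa(t):=\frac2\pi\arctan\sqrt{\min(t,1)}.$$
*If $t>1$, then $\mathcal R_K(t,\Lambda)\asymp m^{-1/2}$. Both statements remain true when the class is restricted to point-identified laws.*

For example, when $m=K$ the strength is $n\sigma_{\min}^2$. Up to factors $K^{o(1)}$, the error is $K^{-1/2}$ at strength $1$, $K^{-1/3}$ at strength $1/3$, and $K^{-1/4}$ at strength $3-2\sqrt2$. Assuming point identification changes none of these exponents.

We next compare this rate with first-order theory. Let $\alpha_K=p^\star/\bar p$, and let $\Pi_K$ project onto the range of $\mathcal T_K^*$. Let $q_K$ and $r_K$ be the minimum-norm solutions of $\mathcal T_K^*q=\Pi_K\alpha_K$ and $\mathcal T_K^*r=h_K$. The influence function of LKB is
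$$\varphi_K^*=q_K(k)\{Y-h_K(X)\}+(\alpha_K-\Pi_K\alpha_K)(X)\{r_K(k)-h_K(X)\}.$$
Write $\sigma_K^{*2}$ for its second moment averaged over cells.

**Corollary 1 (Limits of the influence-function rate).** *Under A1 and A2, $\sigma_K^*/\sqrt N=O((Km)^{-1/4})$ uniformly on $\mathcal P_K(t,\Lambda)$. If $t<1$, no estimator has error $O_P(\sigma_K^*/\sqrt N)$ along every sequence of laws in the class.*

Consequently, for $t<1$ no nuisance estimators can satisfy the conditions in LKB's Section 6.2 throughout the class, although their cell-size condition $n\gg\log K$ holds.

**Corollary 2 (Intervals and unknown strength).** *Assume A1 and A2.*

1. *Among intervals with coverage at least $1-\alpha$ on $\mathcal P_K(t,\Lambda)$, where $0<\alpha<1/2$, the smallest worst-case expected length is $m^{-\kappa(t)+o(1)}$.*
2. *Given $t_0\in(0,1)$ and $\eta>0$, a single estimator has error at most $m^{-\kappa(t)+\eta}$ with probability tending to one, uniformly over $t\in[t_0,1]$ and $P\in\mathcal P_K(t,\Lambda)$.*

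## 4 Higher-order jackknife estimation

### 4.1 The estimator

Fix $\delta\in(0,1/100)$ and a real polynomial $g(s)=1-\sum_{j=1}^Df_js^j$ with $D=O(\log m)$. Let $P_\circ=I-\mathbf 1\mathbf 1^\top/K$.

**Pilot step.** Reserve $n_0=\lfloor\delta n\rfloor$ units in each cell. Use an independent Poisson$(n_0/2)$ number of them, capped at $n_0$, and let $n_{kx}$ be the resulting treatment counts. With $N_0=Kn_0/2$, set
$$\tilde p(x)=\frac{1+\sum_kn_{kx}}{N_0},\qquad \tilde a_x=\frac{p^\star(x)}{\sqrt{\tilde p(x)}}.$$
If $\Lambda<\infty$, let $Q=I$. If $\Lambda=\infty$, we shrink the strong directions by taking, for a large constant $L_0$,
$$Q=(I+\check S\check S^\top/L_0)^{-1/2},\qquad \check S=P_\circ\Big[\frac{2n_{kx}/n_0}{\sqrt{K\lambda_*\tilde p(x)}}\Big]_{k,x}.$$

**Jackknife step.** Split the remaining units of each cell into $M=\lceil2D/\delta\rceil$ folds of size $n_1=\lfloor(n-n_0)/M\rfloor$. From the treatment frequencies $\hat p_{k,v}$ and outcome means $\hat\mu_{k,v}$ of fold $v$, form
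$$\widehat S_v=QP_\circ\Big[\frac{\hat p_{k,v}(x)}{\sqrt{K\lambda_*\tilde p(x)}}\Big]_{k,x},\qquad \widehat y_v=QP_\circ\Big[\frac{\hat\mu_{k,v}}{\sqrt{K\lambda_*}}\Big]_k.$$
Writing $(M)_j=M(M-1)\cdots(M-j+1)$, the estimator is
$$\widehat\psi_g=\bar Y+\sum_{j=1}^D\frac{f_j}{(M)_{2j}}\sum_{v_1,\dots,v_{2j}\text{ distinct}}\tilde a^\top\widehat S_{v_1}^\top\widehat S_{v_2}\widehat S_{v_3}^\top\cdots\widehat S_{v_{2j-1}}^\top\widehat y_{v_{2j}},\tag{2}$$
clipped to $[-B^2,B^2]$. This interval contains $\Psi(P)$ because $\|a\|\le B$.

The term $j=1$ is a cross-fold product of the kind used by LKB. The inner sums can be computed recursively over subsets of folds, as in color-coding (Alon et al., 1995). Since $2^M=m^{O(1)}$, this takes polynomially many arithmetic operations.

### 4.2 Risk bound

**Theorem 2 (Risk of the higher-order jackknife).** *Assume A1 and A2, and put $t'=(1-2\delta)t$ and $R=1+7\delta$. There are constants $L_0$ and $\Lambda'\in(\max(R,t'),\infty)$ such that the following holds. For each fixed open neighborhood $\mathcal U\subset\mathbb C$ of*
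$$\mathcal E=\{|s|\le R\}\cup[t',\Lambda'],$$
*we have, uniformly on $\mathcal P_K(t,\Lambda)$ for large $K$,*
$$\big[E_P\{\widehat\psi_g-\Psi(P)\}^2\big]^{1/2}\le C\Big\{\sup_{[t',\Lambda']}|g|+m^{-1/2}\sup_{\mathcal U}|g|\Big\}.\tag{3}$$

The first term bounds the bias and the second bounds the standard deviation. When $t>1$, the spectrum lies outside the disc for small $\delta$, and $g$ can be negligible on the spectrum while staying bounded on the disc. When $t<1$, the spectrum cuts into the disc. A polynomial that equals one at the origin and is small on this slit must be large elsewhere on the disc. Lemma 4 solves this trade-off.

## 5 Lower bound under point identification

**Theorem 3 (Indistinguishable effects).** *Assume A1 and A2, and fix $\eta,\eta'>0$. There is $c>0$ such that, for large $K$, two priors on the point-identified laws in $\mathcal P_K(t,\Lambda)$ have the following properties.*

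1. *The functional equals $d_K$ under one prior and $-d_K$ under the other, where $d_K\ge cm^{-\kappa(t)-\eta}$.*
2. *The total variation distance between the two mixture laws of the data is at most $\eta'$.*

*If $t\ge1$, one may take $\eta=0$.*

The construction uses a binary outcome, a uniform $\bar p$, and a first stage of rank $O(\log K)$. For $t<1$, the mixtures need not be close to the law with irrelevant instruments, so a second-moment comparison with that law is not available. We instead join the two mixtures by a path and bound the derivative of the power of any test along it.

## 6 Conclusion and future work

At the scale $N\sigma_{\min}^2\asymp\sqrt{Km}$, the error in estimating the minimum-norm functional is governed by the harmonic measure of a slit disc. Recovering the moved directions is unnecessary for a polynomial rate. The threshold at which principal components detect them nevertheless marks the point where the exponent reaches $1/2$.

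The result has several limits. We have not determined the factor $m^{o(1)}$ for $t\le1$, nor a limit distribution for $t>1$. The treatment is discrete and the cells have equal sizes. The lower bound concerns the model defined by the moment restrictions, and full independence between the instrument and an additive error could supply further information. Finally, C3 enters the variance bound directly, so first stages of rank proportional to $m$ may have a different threshold.

## References

- Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *J. ACM* 42.
- Angrist, J., Imbens, G. and Krueger, A. (1999). Jackknife instrumental variables estimation. *J. Appl. Econometrics* 14.
- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
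- Benaych-Georges, F. and Nadakuditi, R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.
- Bibaut, A., Kallus, N. and Lal, A. (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.
- Chao, J. and Swanson, N. (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73.
- Koltchinskii, V. and Xia, D. (2016). Perturbation of linear forms of singular vectors under Gaussian noise. *High Dimensional Probability VII*.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Rev. Econ. Stud.* 89.
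- Peysakhovich, A. and Eckles, D. (2018). Learning causal effects from many randomized experiments using regularized instrumental variables. *WWW*.
- Polyanskiy, Y., Suresh, A. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible? arXiv:2601.15254.
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
- van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.
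- Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

## Appendix A. Technical lemmas

Throughout, $K$ is large. The constants $C,c$ may depend on fixed parameters, but not on $K$ or on the law.

A *circular Gaussian* vector with covariance $\Sigma$ is a centered complex Gaussian vector with $E\zeta\zeta^*=\Sigma$ and $E\zeta\zeta^\top=0$. It is *standard* if $\Sigma=I$. For real $\Sigma$ and real symmetric tensors $A_j$ of order $j$, Wick's formula gives
$$E\Big|\sum_j\langle A_j,\zeta^{\otimes j}\rangle\Big|^2=\sum_jj!\,\langle A_j,\Sigma^{\otimes j}A_j\rangle.\tag{4}$$
We write $\|\cdot\|_F$ and $\|\cdot\|_4$ for the Frobenius and Schatten-4 norms.

**Lemma 1 (Gaussian words).** *Let $W$ be a standard circular Gaussian matrix, and let each of $W_1,\dots,W_j$ equal $W$ or $W^\top$. Let $u,v,A_1,\dots,A_{j-1}$ be deterministic complex vectors and matrices of compatible sizes. Suppose that $\|A_i\|_F\le\alpha_i$, $\|A_i\|_4\le\eta\alpha_i$ and $4j^2\eta^2\le1$. Then*
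$$E|u^\top W_1A_1W_2\cdots A_{j-1}W_jv|^2\le4j\,\|u\|^2\|v\|^2\prod_i\alpha_i^2.$$

*Proof.* Wick's formula gives one term for each permutation $\pi$, which pairs the $i$th Gaussian factor of the word with the $\pi(i)$th factor of its conjugate. The pairing attaches each index of $u,v,A_i$ to one index of $\bar u,\bar v,\bar A_l$. The term is therefore a product of traces along cycles and of two open paths ending in the four vectors. Along each cycle, the matrices alternate between the word and its conjugate, possibly transposed.

A cycle of length two is bounded by the product of its Frobenius norms. Any other cycle has length at least four, so Hölder's inequality bounds it by the product of its Schatten-4 norms. A path is bounded by the norms of its end vectors times the Schatten-4 norms of its matrices.

If exactly $b$ of the $A_i$ lie outside cycles of length two, then so do $b$ of the $\bar A_i$. The term is then at most $\eta^{2b}\|u\|^2\|v\|^2\prod_i\alpha_i^2$ in modulus.

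If $A_i$ lies in a cycle of length two, then $|\pi(i+1)-\pi(i)|=1$. Hence $\pi$ is determined by the $b$ exceptional positions, together with a starting value and a direction on each of the $b+1$ resulting blocks. There are at most $j^b(2j)^{b+1}$ choices. Finally, $2j\sum_{b\ge0}(2j^2\eta^2)^b\le4j$. ∎

**Lemma 2 (Variance of a jackknifed polynomial).** *Let $Z_1,\dots,Z_M$ be i.i.d. real vectors with mean $z$ and covariance $\Sigma_0\preceq(M-d)\Sigma$, where $d<M$. Let $F$ be a real polynomial of degree at most $d$. Form $\widehat F$ by evaluating the factors of each monomial at distinct $Z_v$ and averaging. Then, for a circular Gaussian $\zeta$ with covariance $\Sigma$,*
$$E\{\widehat F-F(z)\}^2\le E|F(z+\zeta)-F(z)|^2.$$

*Proof.* Write $F(z+\Delta)-F(z)=\sum_{j\ge1}\langle A_j,\Delta^{\otimes j}\rangle$ with symmetric $A_j$. By multilinearity,
$$\widehat F-F(z)=\sum_{j\ge1}\frac1{(M)_j}\sum_{v_1,\dots,v_j\text{ distinct}}\big\langle A_j,(Z_{v_1}-z)\otimes\cdots\otimes(Z_{v_j}-z)\big\rangle.$$
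Terms with different index sets are orthogonal, so the second moment is $\sum_j\frac{j!}{(M)_j}\langle A_j,\Sigma_0^{\otimes j}A_j\rangle$. Now use $(M)_j\ge(M-d)^j$ and (4). ∎

**Lemma 3 (Derivatives of a power function).** *Consider independent observations on finite spaces whose mass functions are affine in a parameter $\vartheta$. Let the polynomial $F(\vartheta)$ be the expectation of a test $\phi\in[0,1]$. Suppose that at $\vartheta$ all masses are positive and the total Fisher information is at most $\iota I$. Then every real homogeneous polynomial $H$ of degree $j$ satisfies*
$$|H(\nabla)F(\vartheta)|^2\le\iota^jE|H(\zeta)|^2,$$
*where $\zeta$ is standard circular Gaussian.*

*Proof.* Let $d_l$ be the score vector of observation $l$. These vectors are independent and centered. Because the masses are affine,
$$F(\vartheta+\Delta)=E_\vartheta\Big[\phi\prod_l(1+\Delta^\top d_l)\Big].$$
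Writing $H(\Delta)=\langle A,\Delta^{\otimes j}\rangle$ with $A$ symmetric, we obtain
$$H(\nabla)F=E_\vartheta\Big[\phi\sum_{l_1,\dots,l_j\text{ distinct}}\langle A,d_{l_1}\otimes\cdots\otimes d_{l_j}\rangle\Big].$$
By orthogonality, the sum has second moment at most $j!\langle A,(\sum_lE\,d_ld_l^\top)^{\otimes j}A\rangle\le j!\,\iota^j\|A\|^2$. Apply Cauchy–Schwarz and (4). ∎

**Lemma 4 (Extremal problems on a slit disc).**

*(a) Fix $R>1$, $t'>0$ with $t'\ne R$, a finite $\Lambda'>\max(R,t')$, and $\eta>0$. There are a fixed neighborhood $\mathcal U$ of $\mathcal E=\{|s|\le R\}\cup[t',\Lambda']$ and real polynomials $g$ of degree $O(\log m)$, with $g(0)=1$, for which the right side of (3) is $O(m^{-\kappa(t'/R)+\eta})$. If $t'>R$, one may take $\eta=0$.*

*(b) Let $0<t_1<\rho<1$ and $L\ge1$. Put $s_0=0$ and $\nu_0=m^{-\kappa(t_1/\rho)}$. There are $r\le L+1$ points $s_i\in[t_1,\rho]$ and real weights with $\sum_{i=1}^r|\nu_i|\le1$ such that, with $0^0=1$,*
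$$\Big|\sum_{i=0}^r\nu_is_i^j\Big|\le m^{-1/2}\rho^j\qquad(0\le j<L).\tag{5}$$

*Proof.* For $\beta\in(0,1)$, the map
$$\Phi(z)=\frac{1-\beta}{1+\beta}\cdot\frac{1+z}{1-z}$$
sends the unit disc onto the right half-plane and sends $[\beta,1)$ onto $[1,\infty)$. The function $\frac2\pi\operatorname{Re}\arccos\Phi$ is harmonic on the disc minus $[\beta,1)$ and takes values in $[0,1]$. Its boundary values are $0$ on the slit and $1$ on the circle, except at $z=1$. Its value at the origin is
$$\omega=\frac2\pi\arccos\frac{1-\beta}{1+\beta}=2\kappa(\beta).$$
The maximum principle, in the form of the two-constants theorem, gives for every polynomial $f$
$$|f(0)|\le\Big(\sup_{[\beta,1]}|f|\Big)^{1-\omega}\Big(\sup_{|z|=1}|f|\Big)^\omega.\tag{6}$$

*Part (a), $t'<R$.* Take $R_1>R$ and $\beta=t'/R_1$. For $A>0$, let $f_A=\cosh(A\arccos\Phi)$. Across the slit, $\arccos\Phi$ only changes sign, so $f_A$ is analytic on the whole unit disc. It is real on the real axis and satisfies
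$$|f_A|\le1\ \text{on }[\beta,1),\qquad|f_A|\le e^{A\pi/2}\ \text{on the disc},\qquad f_A(0)=\cosh(A\pi\omega/2).$$
Define a function on $\mathcal E$ to be $f_A(s/R_1)$ for $|s|\le R$ and $f_A(R/R_1)$ on $[R,\Lambda']$. It is continuous, it is analytic in the interior, and $\mathcal E$ has connected complement. Mergelyan's theorem gives a polynomial $g_0$ within $1$ of it. By symmetrization we may take $g_0$ real.

For large $A$, define $\gamma_1,\gamma_2>0$ by
$$e^{-\gamma_1}=2/g_0(0),\qquad e^{\gamma_2}=(e^{A\pi/2}+2)/g_0(0).$$
Then $|g_0/g_0(0)|$ is at most $e^{-\gamma_1}$ on $[t',\Lambda']$ and at most $e^{\gamma_2}$ on a neighborhood $\mathcal U$ of $\mathcal E$. Take
$$g=\{g_0/g_0(0)\}^\ell,\qquad\ell=\Big\lceil\frac{\log m}{2(\gamma_1+\gamma_2)}\Big\rceil.$$
Both terms of (3) are $O(m^{-\gamma_1/(2\gamma_1+2\gamma_2)})$. Since $\gamma_1/(\gamma_1+\gamma_2)\to\omega$ as $A\to\infty$, it suffices to fix $R_1$ close to $R$ and $A$ large.

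*Part (a), $t'>R$.* By Runge's theorem, some real polynomial with $g_0(0)=1$ satisfies $|g_0-1|<1/100$ near the disc and $|g_0|<1/100$ near the interval. Let
$$g=\sum_{i>\ell/2}\binom\ell i g_0^i(1-g_0)^{\ell-i},\qquad\ell=\lceil\log m\rceil.$$
Then $g(0)=1$, $|g|\le4^{-\ell}$ near the interval, and $|1-g|\le4^{-\ell}$ near the disc.

*Part (b).* Rescaling (6) with $\beta=t_1/\rho$ gives
$$\nu_0|f(0)|\le\max\Big\{\sup_{[t_1,\rho]}|f|,\ m^{-1/2}\sup_{|z|=\rho}|f|\Big\}.$$
By the Hahn–Banach and Riesz theorems, there are complex measures $\nu'$ on $[t_1,\rho]$ and $\nu''$ on $\{|z|=\rho\}$, each of total variation at most one, such that
$$\nu_0f(0)+\int f\,d\nu'=m^{-1/2}\int f\,d\nu''$$
for all polynomials $f$. Take $f(s)=s^j$ and real parts. The first $L$ moments of $\operatorname{Re}\nu'$ lie in the convex hull of the vectors $\pm(1,s,\dots,s^{L-1})$ with $s\in[t_1,\rho]$. Carathéodory's theorem represents them using at most $L+1$ atoms. ∎

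## Appendix B. Proof of Theorem 2

**Step 1: the pooled distribution.** Couple the pilot counts with their uncapped versions, which are independent Poisson variables with means $n_0p_k(x)/2$. The two versions agree outside an event of probability at most $Ke^{-cn}$, so we work with the uncapped counts.

Let $\Omega=\operatorname{diag}(\bar p/\tilde p)$ and $\ell_x=N_0\bar p(x)\ge cn$. By Chernoff's bound, $\|\Omega-I\|\le\delta$ outside an event of probability at most $2me^{-cn}$. For integers $l\ge0$,
$$\frac1{(l+1)^2}\le\frac1{(l+1)(l+2)}+\frac3{(l+1)(l+2)(l+3)}.$$
Summing against the Poisson masses gives $E\Omega_{xx}^2\le1+3/\ell_x$. Also $E\Omega_{xx}=1-e^{-\ell_x}$. Hence $\operatorname{Var}\Omega_{xx}\le5/\ell_x$.

Let $\tilde S=S\Omega^{1/2}$, and note that $\tilde a=\Omega^{1/2}a$. Let the columns of $V$ be an orthonormal basis of the row space of $S$. Put $h=S^+y$ and $a_\perp=a-VV^\top a$. Then $\tilde S^+y=\Omega^{1/2}V(V^\top\Omega V)^{-1}V^\top h$, so
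$$\tilde a^\top\tilde S^+y-a^\top S^+y=a_\perp^\top(\Omega-I)V(V^\top\Omega V)^{-1}V^\top h.\tag{7}$$
By C2 and C4,
$$(VV^\top)_{xx}\le(S^\top S)_{xx}/t\le\bar p(x)\epsilon_K^2/(t\lambda_*).$$
Independence of the $\Omega_{xx}$ now gives
$$E\|V^\top(\Omega-I)a_\perp\|^2\le B^2e^{-cn}+\frac{5B^2\epsilon_K^2}{tN_0\lambda_*}=O(1/m).$$
Thus (7), restricted to the event $\|\Omega-I\|\le\delta$, has $L^2$ norm $O(m^{-1/2})$. The same bound holds for $\bar Y-\bar\mu$. On that event, the nonzero eigenvalues of $\tilde S^\top\tilde S$ lie in $[(1-\delta)t,(1+\delta)\Lambda]$.

**Step 2: strong directions.** This step is needed only when $\Lambda=\infty$, so $m\asymp K$.

We use Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) in the following form. Suppose a $K\times m$ matrix has independent centered entries bounded by $b$, and its row and column sums of variances are at most $v^2$. Then its norm exceeds $Cv+u$ with probability at most $(K+m)e^{-u^2/(Cb^2)}$, for an absolute constant $C$.

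The centered counts $\xi_{kx}=n_{kx}-En_{kx}$ have $v^2=O(n_0)$. Take $b=(n_0/\log K)^{1/2}$, which tends to infinity. Then $P(|\xi_{kx}|>b)=O(K^{-6})$, by one of two arguments:

- If $n_0\le\sqrt K$, use $P(n_{kx}\ge12)\le(En_{kx})^{12}$.
- If $n_0>\sqrt K$, use Markov's inequality with $E\xi_{kx}^{26}\le C(1+n_0/K)^{13}$.

Truncate the entries at $b$ and recenter them. By Cauchy–Schwarz, the matrix of subtracted means has norm $o(\sqrt{n_0})$. The cited bound then gives $\|[\xi_{kx}]\|\le C\sqrt{n_0}$ with probability $1-O(K^{-4})$. On this event and that of Step 1, $K\lambda_*\tilde p(x)\asymp1/n$, and therefore $\|\check S-\tilde S\|\le C_0$ for a constant $C_0$.

It follows that $\|Q\tilde S\|\le\sqrt{L_0}+C_0$. Moreover, $\check S\check S^\top\preceq2\tilde S\tilde S^\top+2C_0^2I$, so
$$\tilde S^\top Q^2\tilde S\succeq\tilde S^\top\big\{(1+2C_0^2/L_0)I+2\tilde S\tilde S^\top/L_0\big\}^{-1}\tilde S.$$
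The two sides have the same kernel. For large $L_0$, their nonzero eigenvalues are at least $t'$.

**Step 3: reduction to Gaussian noise.** Because the estimator is clipped, the exceptional pilot events contribute $O(K^{-2})$ to the error. Condition on a pilot outside these events. In the rest of this appendix, write $S,y,a$ for $Q\tilde S,Qy,\tilde a$. Since $Q$ is invertible, applying it does not change the minimum-norm solution.

Now $\operatorname{rank}S\le\epsilon_Km$, and the nonzero eigenvalues of $S^\top S$ lie in $[t',\Lambda']$ for a constant $\Lambda'$. Also $y=Sh$ with $h=S^+y$, and $\|a\|,\|h\|,\|y\|\le C$.

The sum in (2) is the statistic $\widehat F$ of Lemma 2 for the polynomial
$$F(S,y)=\sum_{j=1}^Df_j\,a^\top(S^\top S)^{j-1}S^\top y.$$
At the true values, $F(S,y)=a^\top h-a^\top g(S^\top S)h$. Since $h$ lies in the row space of $S$, the bias is at most $C\sup_{[t',\Lambda']}|g|$.

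For $u\in\mathbb R^m$ and $b\in\mathbb R$, in every cell,
$$\operatorname{Var}\Big\{\frac{u_X}{\sqrt{\tilde p(X)}}+bY\Big\}\le(1+\delta)^2(1+\epsilon_K)\|u\|^2+(1+1/\delta)B^2b^2.$$
The cells are independent, $QP_\circ$ is a contraction, and $(M-2D)n_1\ge(1-3\delta)n$. Put $\tau=1/(N\lambda_*)=(Km)^{-1/2}$. Lemma 2 gives
$$\operatorname{Var}\widehat F\le E|F(S+W,y+\xi)-F(S,y)|^2,\tag{8}$$
where $W$ and $\xi$ have independent circular Gaussian entries with variances $(1+6\delta)\tau$ and $C\tau$, respectively.

**Step 4: a resolvent expansion.** On $\mathbb C^m\oplus\mathbb C^K$, let
$$\mathbf S=\begin{pmatrix}0&S^\top\\S&0\end{pmatrix},\qquad\mathbf W=\begin{pmatrix}0&W^\top\\W&0\end{pmatrix},\qquad G=(zI-\mathbf S)^{-1}.$$
With the polynomial $\varphi(z)=\{1-g(z^2)\}/z$, we have $F(S,y)=(a,0)^\top\varphi(\mathbf S)(0,y)$.

Fix a cycle $\Gamma$ in $\{z:z^2\in\mathcal U\setminus\mathcal E\}$ that winds once around each point of $\{z:z^2\in\mathcal E\}$. On $\Gamma$ we have $|z|^2>R$, $\|G\|\le C$ and $|\varphi|\le C\sup_{\mathcal U}|g|$.

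Cauchy's formula and the Neumann series at $W=0$ identify the part of $F(S+W,y+\xi)$ of degree $j\ge1$ in $W$ as
$$\frac1{2\pi i}\oint_\Gamma\varphi(z)\,u^\top\mathbf W(G\mathbf W)^{j-1}v\,dz,\qquad u=G(a,0),\quad v=G(0,y+\xi).\tag{9}$$
This is an identity between polynomials, so it holds for every $W$. Only the degrees $j<2D$ occur.

Let $d_1=m$ and $d_2=K$ be the block sizes. Fix $\varsigma>0$ so small that
$$\varrho:=\sqrt{1+6\delta}\,(R^{-1/2}+2\varsigma)<1.$$
The matrix $G-z^{-1}I$ has bounded norm and rank at most $2\epsilon_Km$. Since $d_1,d_2\ge m/B$, the blocks of $G$ satisfy
$$\|G_{il}\|_F\le\alpha_{il}:=\big(R^{-1/2}1\{i=l\}+\varsigma\big)(d_id_l)^{1/4},\qquad\|G_{il}\|_4\le Cm^{-1/4}\alpha_{il}.$$
Furthermore, $\|u_i\|\le C$ and $E\|v_i\|^2\le C(1+\tau d_i)$. Hence
$$d_i^{-1/4}\|u_i\|\le Cm^{-1/4},\qquad d_i^{-1/4}(E\|v_i\|^2)^{1/2}\le Cm^{-1/4}.\tag{10}$$

Expand $u^\top\mathbf W(G\mathbf W)^{j-1}v$ into its $2^j$ block words, and apply Lemma 1 to each word conditionally on $\xi$. The lemma applies because $j=O(\log m)$.

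Each Gaussian factor has one side of dimension $K$ and one of dimension $m$. The factors $d_i^{1/4}$ in the $\alpha_{il}$ therefore cancel $\tau^{j/2}$, except that they leave a factor $d_i^{-1/4}$ at each end of the word. The remaining coefficients in the $\alpha_{il}$ have row sums $R^{-1/2}+2\varsigma$. By (10) and the triangle inequality,
$$\|u^\top\mathbf W(G\mathbf W)^{j-1}v\|_{L^2}\le C\sqrt j\,\varrho^{j-1}m^{-1/2}.$$

The part of degree zero in $W$ is $F(S,y+\xi)-F(S,y)=\frac1{2\pi i}\oint_\Gamma\varphi\,u_2^\top\xi\,dz$, and $\|u_2^\top\xi\|_{L^2}\le C\sqrt\tau\le Cm^{-1/2}$. Summing over $j$ bounds the square root of (8) by $Cm^{-1/2}\sup_{\mathcal U}|g|$. This also absorbs the errors from Steps 1 and 2, because $g(0)=1$. ∎

## Appendix C. Proof of Theorem 3

**Step 1: a path of priors.** If $t<1$, choose $t<t_1<\rho<1$ with $\kappa(t_1/\rho)\le\kappa(t)+\eta$. Let $L=\lceil3\log K/\log(1/\rho)\rceil$, and take $(s_i,\nu_i)_{i=0}^r$ from Lemma 4(b). If $t\ge1$, take $\rho=1/2$, define $L$ by the same formula, and set $r=0$, $s_0=0$ and $\nu_0=m^{-1/2}$. In both cases (5) holds.

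Fix $c_0>0$ with $c_0^2\in(t,\Lambda)$, and fix a small $\gamma>0$. Set
$$b_0=\gamma^2\nu_0/c_0,\qquad c_i=\gamma|\nu_i|^{1/2},\qquad b_i=\operatorname{sign}(\nu_i)\,c_i\quad(i\ge1).$$
Then $b_ic_i=\gamma^2\nu_i$ for every $i\ge0$.

We take $\bar p$ uniform. Let $e$ be the unit vector along $a-\sqrt{\bar p}$. By A2, $e\perp\mathbf 1$, $\|a-\sqrt{\bar p}\|\ge B^{-1/2}$ and $\|e\|_\infty\le Cm^{-1/2}$.

For $0\le i\le r$, draw independent centered Gaussian vectors as follows:

- $u_i,u_i'$ in $\mathbf 1^\perp\subset\mathbb R^K$, with covariance $I/K$ on that subspace;
- $v_i,v_i'$ in $\{\mathbf 1,e\}^\perp\subset\mathbb R^m$, with covariance $I/m$ on that subspace.

For $\theta\in[0,\pi]$, define
$$S=\sum_{i=0}^r\Big\{u_i(c_ie+\sqrt{s_i}\,v_i)^\top+\sqrt{s_i}\,u_i'v_i'^\top\Big\},\qquad y(\theta)=\sum_{i=0}^rb_i(u_i\cos\theta+u_i'\sin\theta).$$
In cell $k$, give $(X,Y)=(x,\upsilon)\in[m]\times\{-1,1\}$ the mass
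$$\frac1{2m}\Big\{1+\sqrt{Km\lambda_*}\,S_{kx}+\upsilon\sqrt{K\lambda_*}\,y_k(\theta)\Big\}.\tag{11}$$
These masses sum to one. When they are nonnegative, they define a law with uniform $\bar p$, with $\bar\mu=0$, and with the stated $S$ and $y$.

**Step 2: a cutoff.** Let $\mathcal G$ be the compact set of Gaussian draws satisfying both of the following:

- All singular values of $[u_i,u_i']_{i\le r}$ and $[v_i,v_i']_{i\le r}$ lie within $m^{-1/4}$ of one.
- Each of the two perturbations in the braces of (11) is at most $\epsilon_K/4$ in absolute value, for all $k,x,\theta$.

The first requirement fails with probability at most $Ce^{-c\sqrt m}$, by the standard bound on Gaussian singular values. For the second, $\sqrt{Km}\,S_{kx}$ is a sum of $O(\log K)$ independent variables with bounded subexponential norms. Thus $E\exp(c\sqrt{Km}\,|S_{kx}|)\le K^C$, and the same bound holds for $\sup_\theta\sqrt K|y_k(\theta)|$. By A1, $\epsilon_K/\sqrt{\lambda_*}\gg\log K$. Hence $P(\mathcal G^c)$ is smaller than every negative power of $K$.

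Define $\chi=\{1-K^3\operatorname{dist}(\cdot,\mathcal G)\}_+$. This function does not depend on $\theta$. Both $1-E\chi$ and $E\|\nabla\chi\|$ are smaller than every negative power of $K$. On the support of $\chi$, the two requirements hold with $2m^{-1/4}$ and $\epsilon_K/2$.

Our two priors are the Gaussian law reweighted by $\chi/E\chi$, at $\theta=0$ and at $\theta=\pi$. The laws at intermediate $\theta$ need not satisfy the moment restrictions.

**Step 3: the endpoints lie in the class.** Write $S=UHV^\top$, where
$$U=[u_0,\dots,u_r,u_1',\dots,u_r'],\qquad V=[e,v_1,\dots,v_r,v_1',\dots,v_r'].$$
The matrix $H$ has diagonal $(c_0,\sqrt{s_1},\dots,\sqrt{s_r},\sqrt{s_1},\dots,\sqrt{s_r})$. Its only other nonzero entries are $c_1,\dots,c_r$, in the first column below the diagonal, and they have norm at most $\gamma$. For small $\gamma$, C4 therefore holds on the support of $\chi$. Condition C3 holds because the rank is $O(\log K)$, and C2 holds by Step 2.

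At the endpoints, $Sh=y$ is equivalent to
$$HV^\top h=\pm(b_0,\dots,b_r,0,\dots,0)^\top.$$
This has a solution of norm $O(\gamma)$, which gives C1 for small $\gamma$. Its first row forces $e^\top h=\pm b_0/c_0$ for every solution. The functional is therefore point identified, and by (1) it equals $\pm d_K$, where
$$d_K=\|a-\sqrt{\bar p}\|\,\gamma^2\nu_0/c_0^2.$$
This proves the first claim.

**Step 4: derivatives of the power of a test.** Write $S=we^\top+S_\perp$ with $S_\perp e=0$. In orthonormal coordinates on the subspaces of Step 1, the parameter is
$$(w,S_\perp,y)\in\mathbb R^{K-1}\times\mathbb R^{(K-1)\times(m-2)}\times\mathbb R^{K-1}.$$
Let $F(w,S_\perp,y)$ be the expectation of an arbitrary test under (11).

On the support of $\chi$, every mass is at least $(1-\epsilon_K)/(2m)$. The total information in a direction $(\Delta S,\Delta y)$ is thus at most
$$\frac{N\lambda_*}{1-\epsilon_K}\big(\|\Delta S\|_F^2+\|\Delta y\|^2\big).$$
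So Lemma 3 applies with $\iota=\sqrt{Km}/(1-\epsilon_K)$.

Let $\partial$ be the matrix of partial derivatives with respect to $S_\perp$, and put $\mathcal D=\partial\partial^\top/(Km)$. Take independent standard circular Gaussians $\xi,W,\xi'$ with the shapes of $w,S_\perp,y$. Lemma 1, with identity matrices for the $A_i$, gives
$$E|\xi^\top(WW^\top)^j\xi'|^2\le8(j+1)K(Km)^j\qquad(0\le j\le L),$$
where the case $j=0$ is immediate. By Lemma 3, on the support of $\chi$,
$$\frac1K|\nabla_w^\top\mathcal D^j\nabla_yF|\le\frac{\iota^{j+1}\sqrt{8(j+1)K(Km)^j}}{K(Km)^j}=\frac{\sqrt{8(j+1)m}}{(1-\epsilon_K)^{j+1}}.\tag{12}$$

Repeat the argument with a deterministic unit vector at the left end of the word. It bounds $\|\mathcal D^j\nabla_yF\|$ by $K^{o(1)}(Km)^{1/4}$ and $\|\partial^\top\mathcal D^j\nabla_yF\|$ by $K^{o(1)}K\sqrt m$, because $(1-\epsilon_K)^{-L}=K^{o(1)}$. In particular,
$$\|\mathcal D^j\nabla_yF\|+\|\partial^\top\mathcal D^j\nabla_yF\|\le K^2\qquad(j\le L).\tag{13}$$

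**Step 5: integration by parts.** Use one index $l$ for both the unprimed and the primed pairs, so that
$$w=\sum_lc_lu_l,\qquad S_\perp=\sum_l\sqrt{s_l}\,u_lv_l^\top,\qquad y=\sum_l\beta_lu_l.$$
For the $i$th unprimed pair, $(s_l,c_l,\beta_l)=(s_i,c_i,b_i\cos\theta)$. For the $i$th primed pair, it is $(s_i,0,b_i\sin\theta)$. With a dot denoting the derivative in $\theta$,
$$\sum_l\dot\beta_l\beta_ls_l^j=0,\qquad\sum_l\dot\beta_lc_ls_l^j=-\gamma^2\sin\theta\sum_i\nu_is_i^j.\tag{14}$$

Define
$$J_{l,j}=E[\chi\,u_l^\top\mathcal D^j\nabla_yF],\qquad A_j=\tfrac1KE[\chi\,\nabla_w^\top\mathcal D^j\nabla_yF],\qquad B_j=\tfrac1KE[\chi\,\nabla_y^\top\mathcal D^j\nabla_yF].$$
On functions of $(w,S_\perp,y)$, the chain rule reads
$$\nabla_{u_l}=c_l\nabla_w+\beta_l\nabla_y+\sqrt{s_l}\,\partial v_l,\qquad\nabla_{v_l}=\sqrt{s_l}\,\partial^\top u_l,$$
where $u_l$ and $v_l$ act as coefficients and are not differentiated. Gaussian integration by parts is valid because $\chi$ is Lipschitz with compact support. Applied to $u_l$, it gives
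$$J_{l,j}=c_lA_j+\beta_lB_j+\frac{\sqrt{s_l}}KE[\chi\,v_l^\top\partial^\top\mathcal D^j\nabla_yF]+\frac1KE[(\nabla_{u_l}\chi)^\top\mathcal D^j\nabla_yF].$$
Apply it again to $v_l$ in the third term. By (13) and Step 2, the terms containing $\nabla\chi$ are $O(K^{-1})$. Hence, for $j<L$,
$$J_{l,j}=c_lA_j+\beta_lB_j+s_lJ_{l,j+1}+O(K^{-1}).\tag{15}$$

Now $\frac d{d\theta}E[\chi F]=\sum_l\dot\beta_lJ_{l,0}$. Iterate (15) $L$ times. The terms containing $B_j$ cancel by (14). The remainder $\sum_l\dot\beta_ls_l^LJ_{l,L}$ is $o(1)$, because $\rho^L\le K^{-3}$, $|J_{l,L}|\le2K^2$, and there are $O(\log K)$ indices. The accumulated errors from (15) are also $o(1)$. Combining (5), (12) and (14),
$$\Big|\frac d{d\theta}E[\chi F]\Big|\le\gamma^2\sum_{j<L}\frac{\sqrt{8(j+1)}\,\rho^j}{(1-\epsilon_K)^{j+1}}+o(1)\le C_\rho\gamma^2+o(1).$$
This bound is uniform in $\theta$ and in the test, and $C_\rho$ depends only on $\rho$. Integrating over $[0,\pi]$ and dividing by $E\chi$ bounds the total variation distance by $\pi C_\rho\gamma^2+o(1)$. For small $\gamma$ and large $K$, this is at most $\eta'$. ∎

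## Appendix D. Proofs for Section 3

*Proof of Theorem 1.* Theorem 2 and Lemma 4(a) give the upper bound. For $t\le1$, take $\delta$ and $\eta$ arbitrarily small and use the continuity of $\kappa$. For $t>1$, choose $\delta$ so that $t'>R$.

For the lower bound, apply Theorem 3 with $\eta'=1/2$ to the test $1\{\widehat\psi>0\}$. Under one of the two mixtures it errs with probability at least $1/4$. Hence some point-identified law in the class satisfies
$$P\big(|\widehat\psi-\Psi(P)|\ge d_K\big)\ge1/4,\tag{16}$$
and the minimax error is at least $d_K/2$. ∎

*Proof of Corollary 1.* Since $\|\alpha_K\|,\|h_K\|\le B$, Condition C4 gives $\|q_K\|^2+\|r_K\|^2\le C/\lambda_*$. By C2, $E[f(X_{k1})^2]\le2\|f\|^2$ for every $f$ and $k$, and $\|h_K\|_\infty=\|\mathcal T_K^*r_K\|_\infty\le2\|r_K\|$. Substituting these bounds in $\varphi_K^*$ gives
$$\sigma_K^{*2}/N\le C/(N\lambda_*)=C(Km)^{-1/2}=O(1/m).$$
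When $t<1$, we can take $d_K\gg m^{-1/2}$ in (16). ∎

*Proof of Corollary 2.* For part 1, the upper bound follows from Theorem 1 and Markov's inequality. For the lower bound, take $\eta'<1-2\alpha$ in Theorem 3. Under the first mixture, a valid interval contains both $d_K$ and $-d_K$ with probability at least $1-2\alpha-\eta'$.

For part 2 we use Lepski's method. Choose a finite grid $t_0<\dots<t_J=1$ on which $\kappa$ increases by at most $\eta/4$ per step. Let $I_j$ be the interval of half-length $m^{-\kappa(t_j)+\eta/2}$ centered at an estimator with error $O(m^{-\kappa(t_j)+\eta/4})$ on $\mathcal P_K(t_j,\Lambda)$. Report the midpoint of the last nonempty intersection $I_0\cap\dots\cap I_j$.

Let $t_j$ be the largest grid point not exceeding $t$. The classes are nested, so $I_0,\dots,I_j$ all contain $\Psi(P)$ with probability tending to one uniformly. On that event the reported point lies in $I_j$, and its error is at most $2m^{-\kappa(t)+3\eta/4}$. ∎
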